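# An Elementary Proof of the Complexity Bounds for Rational Verification with GR(1) and Mean-Payoff Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central problem of rational verification, E-Nash, asks whether a game has a Nash equilibrium whose outcome satisfies a temporal specification. Gutierrez, Najib, Perelli and Wooldridge classified it for explicit concurrent games with pure finite-state strategies and GR(1) or mean-payoff goals. We give a short proof of their four bounds. With LTL specifications, E-Nash is PSPACE-complete for both kinds of goal. With GR(1) specifications, it is polynomial for GR(1) goals and any fixed number of players, and NP-complete for mean-payoff goals. The NP-hardness proof uses transition tables that omit, at each state, the players who have no influence there. We need no determinacy theorem, Streett automata, quantitative temporal logic or linear programming algorithm. We also show that the bound for GR(1) goals and specifications, originally described as fixed-parameter tractability in the number of players, cannot have that meaning in the standard sense unless FPT = W[2].

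**Keywords:** Temporal logic; Nash equilibrium; Rational verification; Mean-payoff games

## 1 Introduction

Model checking examines every behaviour of a system. When the components are agents with their own goals, many of these behaviours will never occur, because some agent would rather act differently. Rational verification therefore examines only the behaviours that arise in equilibrium. With goals in Linear Temporal Logic (LTL), the resulting problem is 2EXPTIME-complete [6].

Gutierrez, Najib, Perelli and Wooldridge [8] obtained much lower bounds for goals in the GR(1) fragment of LTL and for mean-payoff goals. The purpose of this article is to prove their main result by elementary means.

**Theorem 1.** *For pure finite-state strategies, and games encoded as in Section 2, E-Nash has the complexity shown in Table 1.*

| Goals | Specification | E-Nash | Sections |
|---|---|---|---|
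| GR(1) | LTL | PSPACE-complete | 4, 6 |
| GR(1) | GR(1) | time $\prod_i (m_i+2)\cdot\mathrm{poly}(\text{input size})$ | 4 |
| mean-payoff | LTL | PSPACE-complete | 5, 6 |
| mean-payoff | GR(1) | NP-complete | 5, 6 |

*Table 1. Here $m_i$ is the number of assumptions in the goal of player $i$.*

The second row needs a comment. The algorithm of [8, Theorem 3] builds an automaton with $|\mathrm{St}|\cdot|\gamma|^{|N|}$ states, where $\mathrm{St}$ is the state set, $N$ is the set of players and $|\gamma|$ bounds the size of the goals. Its running time is thus polynomial for every fixed number of players, and we recover this bound. The bound is labelled FPT in [8]. In the standard sense, namely time $f(|N|)\cdot\mathrm{poly}(\text{input size})$, we obtain FPT when the $m_i$ are bounded. We do not prove it in general, and Proposition 6 shows that it is false unless FPT = W[2].

The proof is simpler than that of [8] in three respects.

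1. **No two-player game theory is imported.** Fixing the strategies of a player's opponents leaves a finite graph, and everything we need about punishment can be read off its loops. One short characterisation of equilibria serves both kinds of goal. The theory of Streett games and the determinacy of mean-payoff games are not used.
2. **GR(1) formulae are handled on the arena itself.** Strongly connected components replace the counter products and Streett automata.
3. **One lemma settles path finding in both mean-payoff cases.** By Cramer's rule, a loop of non-negative weight can be shortened without changing its set of edges. The algorithms then just guess the loop. This replaces both the linear programs of [8] and the model checking theorem for the quantitative logic $\mathrm{LTL}^{\mathrm{Lim}}$ [3].

### Related Work

The later treatments in [9, 17] retain the machinery of [8]: $\mathrm{LTL}^{\mathrm{Lim}}$ in the first, and monitors and Streett games in the second.

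Our ingredients have well-known ancestors. Sustaining an outcome by threats is the folk theorem argument, used for these games in [8, 19]. Guessing memoryless punishments also appears in [9]. The iteration in Lemma 2 is a dual form of the GR(1) fixed point of Bloem et al. [2]. Lemma 3 is a known fact, which we prove with the potentials familiar from energy games [4, 13]. Describing loops by edge counts goes back to Kosaraju and Sullivan [12] and was applied to equilibria in [7]. Lemma 4 follows a method from vector addition systems: keep a connected skeleton, and re-solve for the numbers of simple cycles [14, 1]. The reduction in Section 6 adapts those of Ummels [18] and of Ummels and Wojtczak [19, Theorem 9].

## 2 Preliminaries

**Logics.** We use LTL with its usual semantics. A GR(1) formula has the form
$$\bigwedge_{l=1}^{m}\mathbf{GF}\psi_l\ \to\ \bigwedge_{r=1}^{n}\mathbf{GF}\theta_r, \tag{1}$$
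where the *assumptions* $\psi_l$ and the *guarantees* $\theta_r$ are Boolean formulae. Padding with $\top$, we take $m,n\ge1$. We identify a Boolean formula with the set of states that satisfy it.

**Arenas.** An arena consists of finite non-empty sets $N$ of players, $\mathrm{St}$ of states and $\mathrm{Ac}_i$ of actions for each player $i$, together with an initial state $s_0$, a labelling $\lambda$ of states by sets of atomic propositions, and a transition function from states and action profiles to states.

The transition function is given as a table, which at each state may omit players whose actions have no effect there. The upper bounds hold whether or not this option is used. Only the NP-hardness proof relies on it. Like the reduction in [19], on which [8] draws, that proof uses turn-based arenas with unboundedly many players.

An *edge* is a row of the table, leading from a state to its successor. For an edge $e$, let $\mathrm{dev}_i(e)$ be the set of targets of the rows at the same state that agree with $e$ on all players other than $i$. A *loop* is a non-empty closed walk, not necessarily simple. A *lasso* is an infinite path $uv^\omega$, where $v$ is a loop.

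**Games.** In a GR(1) game, player $i$ has a GR(1) goal $\gamma_i$. The payoff $\mathrm{pay}_i(\pi)$ is 1 if $\pi\models\gamma_i$, and 0 otherwise. In a mean-payoff game, player $i$ has weights $w_i:\mathrm{St}\to\mathbb Z$, written in binary, and $\mathrm{pay}_i(\pi)$ is the limit inferior of the average weight along $\pi$. An edge has the weight of its source, and a walk has the total weight of its edges.

In both cases payoffs ignore finite prefixes. We say that a loop $v$ *pays* $\mathrm{pay}_i(v^\omega)$ to $i$. In a mean-payoff game this equals $w_i(v)/|v|$.

**Nash equilibrium.** As in [8], a strategy is a deterministic finite-state machine that reads action profiles and outputs actions. Such a machine can track the current state. A coalition can carry out any joint finite-state plan, with each member running a copy of it. The outcome of a strategy profile from any state is a lasso. A profile is a *Nash equilibrium* if no player can raise her payoff from $s_0$ by changing only her own strategy.

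**Definition 1 (E-Nash).** Given a game and a formula $\varphi$, decide whether the outcome of some Nash equilibrium satisfies $\varphi$.

**Standard facts.** We use the following three results.

- **(F1)** [20] The models of an LTL formula $\varphi$ are the language of a nondeterministic Büchi automaton whose states have $O(|\varphi|)$ bits. Its initial states, accepting states and transitions can be recognised in polynomial time.
- **(F2)** [16] Deciding whether a finite labelled graph has an infinite path from a given vertex that satisfies a given LTL formula is PSPACE-complete, even for graphs without dead ends. If there is such a path, there is such a lasso.
- **(F3)** [11] The greatest mean weight of a simple cycle in a weighted graph is computable in polynomial time.

We also use Savitch's theorem, Euler tours, Cramer's rule, and the existence of basic solutions [15]: if $A$ has full row rank and $Ax=b$ has a non-negative solution, then it has one that vanishes outside the columns of some invertible square submatrix of $A$.

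## 3 Equilibria and Punishments

A profile $\vec\sigma_{-i}$ of strategies for the opponents of $i$ *holds $i$ to $z$ from $s$* if every strategy of $i$ earns at most $z$ against it from $s$. If such a profile exists, $s$ is *$z$-punishing* for $i$. An edge $e$ is *$z$-secure* for $i$ if every state in $\mathrm{dev}_i(e)$ is $z$-punishing for $i$. These properties persist when $z$ increases.

**Lemma 1.** *In a GR(1) or mean-payoff game, a lasso $\pi$ from $s_0$ is the outcome of a Nash equilibrium if and only if, for every player $i$, all edges of $\pi$ are $\mathrm{pay}_i(\pi)$-secure for $i$.*

*Proof.* Suppose that an equilibrium has outcome $\pi$. Let $e$ be an edge of $\pi$, and let $t\in\mathrm{dev}_i(e)$. Player $i$ can follow $\pi$ up to $e$, move the play to $t$, and continue with any strategy. None of these deviations earns more than $\mathrm{pay}_i(\pi)$. So the opponents' machines, started in the internal states they have on arrival at $t$, hold $i$ to $\mathrm{pay}_i(\pi)$ from $t$.

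Conversely, let all players follow $\pi$. If $i$ alone causes a departure from a scheduled edge $e$, the row played identifies her, and the play reaches some $t\in\mathrm{dev}_i(e)$. The others then switch to a profile that holds her to $\mathrm{pay}_i(\pi)$ from $t$. This needs finite memory, as $\pi$ is a lasso and there are finitely many pairs $(i,t)$. No deviation is profitable. ∎

To recognise punishing states we use the *response graph* $H$ of $\vec\sigma_{-i}$ from $s$. Its vertices are the reachable pairs $(t,q)$, where $t$ is a state and $q$ lists the opponents' internal states. We say that $(t,q)$ lies *over* $t$. Each vertex has one outgoing edge for each action of $i$.

Every strategy of $i$ traces a lasso from the initial vertex of $H$. Every such lasso is traced by some strategy, namely the one that replays its actions. Hence
$$\vec\sigma_{-i}\text{ holds }i\text{ to }z\text{ from }s\iff\text{every loop of }H\text{ pays at most }z\text{ to }i. \tag{2}$$

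## 4 Games with GR(1) Goals

In a GR(1) game every state is 1-punishing, so only the threshold 0 requires work.

**Lemma 2.** *In a GR(1) game, the set of 0-punishing states for a player $i$ is computable in polynomial time.*

*Proof.* Write $\gamma_i$ as in (1). Let $\mathrm{Pre}(X)$ be the set of states with an outgoing edge $e$ such that $\mathrm{dev}_i(e)\subseteq X$. Let $\mathrm{Reach}(Y,T)$ be the least $Z$ with $Z=Y\cap\mathrm{Pre}(Z\cup T)$, computed by iteration from $\emptyset$. These are the states from which the opponents can force a visit to $T$ after one or more steps, staying in $Y$ until then. They do so by always moving into $T$ or into an earlier iterate.

Start with $P=\emptyset$, and apply the following rules until neither enlarges $P$.

- **(a)** Add $\mathrm{Pre}(P)$ to $P$.
- **(b)** For some $r$, add to $P$ a set $Y\subseteq\mathrm{St}\setminus(P\cup\theta_r)$ such that $Y=\mathrm{Reach}(Y,\,P\cup(Y\cap\psi_l))$ for every $l$.

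Since $\mathrm{Reach}$ is monotone, the greatest such $Y$ for a given $r$ is found by starting from $\mathrm{St}\setminus(P\cup\theta_r)$ and repeatedly discarding states that are missing from some right-hand side. The procedure therefore takes polynomial time.

*Every added state is 0-punishing.* We use induction, the case of rule (a) being clear. For rule (b), the opponents pursue the targets $P\cup(Y\cap\psi_l)$ for $l=1,\dots,m$ in rotation, and switch to a known punishment if the play enters $P$. If it never does, it stays in $Y$. It then meets every $\psi_l$ infinitely often and never meets $\theta_r$, so $\gamma_i$ fails.

*Every 0-punishing state is added.* Suppose that $\vec\sigma_{-i}$ holds $i$ to 0 from some $s\notin P$. Among the strongly connected components of its response graph that have a vertex over a state outside $P$, let $K$ be the last in a topological order. Thus every edge leaving $K$ ends over $P$. Let $Y\neq\emptyset$ be the set of states outside $P$ that occur in $K$.

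If $K$ contains no loop, then $Y\subseteq\mathrm{Pre}(P)$, and (a) enlarges $P$. Otherwise, by (2), each loop in $K$ meets every $\psi_l$ and misses some $\theta_r$. A loop through all of $K$ shows that $Y$ misses some $\theta_r$. Now let the opponents play on from a vertex of $K$ over $Y$. Within $|K|$ steps the play either enters $P$, or stays in $K$ and over $Y$ and completes a loop, thereby meeting every $\psi_l$. So $Y$ satisfies (b), and again $P$ can be enlarged. ∎

For $W\subseteq N$, let $E_W$ be the set of edges that are 0-secure for every player outside $W$. By Lemma 2, it is computable in polynomial time. By Lemma 1, E-Nash has a positive answer exactly when, for some $W$,
$$\text{some lasso from }s_0\text{ in }E_W\text{ satisfies }\varphi\wedge\bigwedge_{i\in W}\gamma_i. \tag{3}$$

**Proposition 1.** *E-Nash with GR(1) goals and an LTL specification is in PSPACE.*

*Proof.* Test (3) for each $W$ in turn, using (F2). ∎

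**GR(1) specifications.** When $\varphi$ is also a GR(1) formula, testing (3) reduces to graph search.

**Proposition 2.** *E-Nash with GR(1) goals and a GR(1) specification is decidable in time $\prod_{i\in N}(m_i+2)$ times a fixed polynomial in the input size.*

*Proof.* A lasso satisfies (1) exactly when its loop fulfils one of $m+1$ conditions: it avoids $\psi_1$, …, it avoids $\psi_m$, or it meets every $\theta_r$. Choose $W$, one condition for $\varphi$, and one for each $\gamma_i$ with $i\in W$. If $\varphi$ has $m_\varphi$ assumptions, there are $(m_\varphi+1)\prod_i(m_i+2)$ choices.

For each choice, take the part of $E_W$ reachable from $s_0$, and then delete the states to be avoided. A suitable loop exists exactly when some strongly connected component of the remainder contains an edge and meets all the required sets, since one loop can traverse a whole component. ∎

## 5 Games with Mean-Payoff Goals

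We show that both the punishments and the outcome can be guessed. Call $\vec\sigma_{-i}$ *memoryless* if its machines remember only the current state. Its response graph then has at most $|\mathrm{St}|$ vertices.

**Lemma 3.** *In a mean-payoff game, if some profile holds $i$ to $z$ from $s$, then a memoryless one does.*

*Proof.* Give the response graph $H$ the weights $w_i-z$. By (2), no loop has positive weight. So there is a greatest weight $h(p)$ of a finite, possibly empty, walk from each vertex $p$. For each state $t$ occurring in $H$, choose a vertex $p_t$ over $t$ that minimises $h$. Let the opponents always act at $t$ as they do at $p_t$, and arbitrarily at all other states.

Any step $t\to t'$ that is now possible from such a state comes from an edge $p_t\to p'$ of $H$ with $p'$ over $t'$. Hence $t'$ also occurs in $H$, and
$$h(p_t)\ \ge\ w_i(t)-z+h(p')\ \ge\ w_i(t)-z+h(p_{t'}).$$
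Summing around a loop reachable from $s$ shows that the loop pays at most $z$. Now apply (2). ∎

This suggests the following nondeterministic procedure.

**Algorithm 1: E-Nash for mean-payoff games.**

1. For every player $i$ and state $t$, guess a memoryless profile for the opponents of $i$. Using (F3), compute the greatest mean weight $c_i(t)$ of a simple cycle in its response graph from $t$.
2. Guess a non-empty set $F$ of edges. Write $z_i=\max\{c_i(t): e\in F,\ t\in\mathrm{dev}_i(e)\}$ as a fraction $a_i/b_i$ with $1\le b_i\le|\mathrm{St}|$. Define integer weight vectors by $w'=(b_iw_i-a_i)_{i\in N}$.
3. Accept if some lasso $uv^\omega$ from $s_0$ in $F$ satisfies $\varphi$ and has $w'(v)\ge0$ in every coordinate.

Every loop splits into simple cycles. So, by (2), $c_i(t)$ is the least value to which the guessed profile holds $i$ from $t$, and all edges of $F$ are $z_i$-secure for $i$. The inequality $w'(v)\ge0$ says that $v$ pays at least $z_i$ to each $i$. An accepted lasso is therefore an equilibrium outcome, by Lemma 1.

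Conversely, let $\pi\models\varphi$ be an equilibrium outcome, and let $F$ be its set of edges. Lemmas 1 and 3 provide guesses with $z_i\le\mathrm{pay}_i(\pi)$ for all $i$, and the algorithm accepts.

Steps 1 and 2 take polynomial time. The next lemma is all we need for step 3.

**Lemma 4 (short loops).** *Consider a directed multigraph with at most $k$ edges and edge weights $w(e)\in\{-B,\dots,B\}^d$, where $B,d\ge1$. For every loop $v$ with $w(v)\ge0$, there is a loop $v'$ with the same set of edges, with $w(v')\ge0$, and of length at most*
$$L=k(k+d)(dk^2B)^d.$$

*Proof.* Split $v$ into a list of simple cycles. For each distinct edge of $v$, mark one cycle in the list that contains it. At most $k$ cycles are marked. Let $b$ be their total weight, and let $C_1,C_2,\dots$ be the unmarked cycles. The system of $d$ equations
$$y-\sum_j x_j\,w(C_j)=b,\qquad x\ge0,\ y\ge0,$$
has full row rank, and its coefficients and right-hand sides are integers of absolute value at most $k^2B$. It is solved by $x_j=1$ and $y=w(v)$.

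Take a basic solution $(x,y)$. It has at most $d$ non-zero entries. Let $\Delta\ge1$ be the absolute value of the determinant of the corresponding $d\times d$ submatrix. By Cramer's rule, $\Delta$ and all $\Delta x_j$ are integers no larger than $d!\,(k^2B)^d\le(dk^2B)^d$.

Now take $\Delta$ copies of every marked cycle and $\Delta x_j$ copies of each $C_j$. In the resulting multiset of edges, every vertex has equal in-degree and out-degree. Because of the marked cycles, the edges that occur are exactly those of $v$, so they are connected. Let $v'$ be an Euler tour. Its weight is $\Delta y\ge0$. It is made of at most $k+d$ cycles, each of length at most $k$ and each taken at most $(dk^2B)^d$ times. ∎

Observe that $\log L$ is polynomial in $d$, $\log k$ and $\log B$. The lemma is thus useful even in an exponentially large graph.

**Proposition 3.** *E-Nash with mean-payoff goals and an LTL specification is in PSPACE.*

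*Proof.* Form the product of $F$ with the automaton for $\varphi$ from (F1). It has an edge $(s,q)\to(s',q')$ of weight $w'(s)$ for every edge of $F$ from $s$ to $s'$ and every transition $q\to q'$ on $\lambda(s)$. A vertex $(s,q)$ is accepting if $q$ is, and initial if $s=s_0$ and $q$ is initial.

Step 3 succeeds exactly when the product has a reachable loop of non-negative weight through an accepting vertex. Indeed, a path to such a loop, followed by the loop forever, projects to a suitable lasso. Conversely, take an accepting run on a suitable lasso $uv^\omega$. Some automaton state recurs at infinitely many boundaries between copies of $v$, and two of these boundaries enclose an accepting state. The segment between them is a loop whose weight is a positive multiple of $w'(v)$.

The product has $|F|\cdot2^{O(|\varphi|)}$ edges. By Lemma 4, it suffices to consider loops of length at most $L$, where $L$ has polynomially many bits. Walk nondeterministically from an initial vertex to an accepting vertex, and store the latter. Then walk between 1 and $L$ further steps, adding up the weights. Accept if the walk ends at the stored vertex with all $|N|$ sums non-negative. This takes polynomial space, and Savitch's theorem completes the proof. ∎

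**GR(1) specifications.** Here no product is needed, and the order of the edges in the loop is irrelevant.

**Proposition 4.** *E-Nash with mean-payoff goals and a GR(1) specification is in NP.*

*Proof.* Apply Lemma 4 to the graph $F$ with weights $w'$. Guess, in binary, an integer $x_e\in[0,L]$ for each $e\in F$, and check that:

- the edges with $x_e>0$ form a non-empty strongly connected graph, reachable from $s_0$ in $F$;
- the states of this graph miss some assumption of $\varphi$, or meet all its guarantees;
- at every state, the incoming and outgoing counts have the same sum;
- $\sum_e x_e\,w'(e)\ge0$.

If the checks succeed, an Euler tour with these edge counts is the loop required in step 3. Conversely, if that loop exists, the edge counts of the loop given by Lemma 4 pass the checks. ∎

*Remark.* Connectivity and periodicity both matter in step 3. Take states $a,b,c$ with weights $(1,-1)$, $(-1,1)$ and $(-1,-1)$, self-loops at $a$ and $b$, and edges $a\leftrightarrow c\leftrightarrow b$. No loop has non-negative weight. Yet the two self-loops form a circulation of weight zero, and the path $a\,c\,b\,c\,a^2c\,b^2c\cdots$ has both mean payoffs zero. The linear programs of [8] admit disconnected circulations, and $\mathrm{LTL}^{\mathrm{Lim}}$ ranges over all paths. Working with loops throughout avoids both difficulties.

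## 6 Lower Bounds

**Proposition 5.** *For either kind of goal, E-Nash with an LTL specification is PSPACE-hard.*

*Proof.* Let a single player choose the successors in a labelled graph without dead ends. Give her a tautological goal, or zero weights. Every strategy is an equilibrium, and every lasso from the initial state is an outcome. The claim follows from (F2). ∎

One construction gives the remaining two bounds.

**Proposition 6.** *With a GR(1) specification, E-Nash is*

1. *NP-hard for mean-payoff goals, when tables may omit players as in Section 2;*
2. *W[2]-hard for GR(1) goals, parameterised by the number of players, even with full tables.*

*Proof.* Consider variables $x_1,\dots,x_k$ over a finite domain $D$, and a non-empty list of clauses, each a non-empty disjunction of literals $x_j=c$ with $c\in D$. For $D=\{0,1\}$, satisfiability is the NP-hard problem SAT [10].

For general $D$, it contains Hitting Set, which asks whether at most $k$ elements of $D$ suffice to meet each of some given sets $S\subseteq D$. To see this, take the clause $\bigvee_{j\le k}\bigvee_{c\in S}(x_j=c)$ for each $S$. Hitting Set is W[2]-hard with parameter $k$ [5].

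The arena runs through the clauses cyclically. At clause $C$, player 0 uses a chain of binary choices to select a state $(C,\ell)$, where $\ell$ is a literal of $C$. The owner of that state either proceeds to the next clause or quits to an absorbing sink. Player 0 always has payoff 1. The specification is $\mathbf{GF}\top\to\mathbf{GF}\neg\mathit{sink}$. The other players are as follows.

1. *Mean-payoff goals, with $D=\{0,1\}$.* Each literal $\ell$ is a player and owns the states $(C,\ell)$. Her weight is 0 at the states of the opposite literal, and 1 everywhere else.
2. *GR(1) goals.* Each variable $x_j$ is a player and owns the states of its literals. Her goal is $\bigwedge_{c\in D}\mathbf{GF}\psi_{j,c}\to\mathbf{GF}\bot$, where $\psi_{j,c}$ holds exactly at the states of literals $x_j=c'$ with $c'\ne c$. This goal fails on a lasso exactly when the literals on its loop give $x_j$ at least two values.

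In both games payoffs are at most 1, and the sink pays 1 to everyone.

Suppose that an equilibrium avoids the sink. Its loop contains a literal from every clause. If two of these literals gave one variable different values, the owner of either would receive less than 1 and would gain by quitting. So the literals extend to a satisfying assignment.

Conversely, given a satisfying assignment, let player 0 always select a true literal, and let nobody quit. Everyone receives 1, so this is an equilibrium, and it satisfies the specification.

The first game has polynomial size, since only one player matters at each state. The second has $k+1$ players with two actions each, so even its full table has only $2^{k+1}$ rows per state. It therefore gives a parameterised reduction. ∎

Propositions 1–5 and Proposition 6(1) together prove Theorem 1.

## 7 Concluding Remarks

**GR(1) goals.** Punishing a single player is a polynomial-time matter. The cost of E-Nash with a GR(1) specification lies in choosing who wins and how each winner's goal is met. Proposition 6 shows that, unless FPT = W[2], this cost cannot be bounded by a function of the number of players alone.

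**Mean-payoff goals.** The PSPACE and NP bounds come from the same short loop. It is guessed step by step in the first case, and through its edge counts in the second.

**Social welfare.** The upper bounds for the welfare threshold problems of [8] follow in the same way. On a lasso, a non-strict rational bound on one payoff, or on the sum of all payoffs, is one more coordinate of $w'$. A lower bound on the least payoff is a bound for every player, and an upper bound on it is a bound for one guessed player.

## References

1. C. Bizière, W. Czerwiński, R. Guttenberg, J. Leroux, V. Michielini, Ł. Orlikowski, A. Puch, H. Sinclair-Banks. Reachability in VASS extended with integer counters. arXiv:2603.05221, 2026.
2. R. Bloem, B. Jobstmann, N. Piterman, A. Pnueli, Y. Sa'ar. Synthesis of Reactive(1) designs. *J. Comput. Syst. Sci.* 78, 2012.
3. U. Boker, K. Chatterjee, T. A. Henzinger, O. Kupferman. Temporal specifications with accumulative values. *ACM Trans. Comput. Log.* 15, 2014.
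4. L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods Syst. Des.* 38, 2011.
5. R. G. Downey, M. R. Fellows. *Parameterized Complexity*. Springer, 1999.
6. J. Gutierrez, P. Harrenstein, M. Wooldridge. Iterated Boolean games. *Inf. Comput.* 242, 2015.
7. J. Gutierrez, A. Murano, G. Perelli, S. Rubin, T. Steeples, M. Wooldridge. Equilibria for games with combined qualitative and quantitative objectives. arXiv:2008.05643, 2020.
8. J. Gutierrez, M. Najib, G. Perelli, M. Wooldridge. On the complexity of rational verification. arXiv:2207.02637, 2022.
9. J. Gutierrez, M. Najib, G. Perelli, M. Wooldridge. Designing equilibria in concurrent games with social welfare and temporal logic constraints. *Log. Methods Comput. Sci.*, 2024. arXiv:2306.03045.
10. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
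11. R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Math.* 23, 1978.
12. S. R. Kosaraju, G. F. Sullivan. Detecting cycles in dynamic graphs in polynomial time. STOC 1988.
13. P. Ohlmann. Characterizing positionality in games of infinite duration over infinite graphs. arXiv:2205.04309, 2022.
14. C. Rackoff. The covering and boundedness problems for vector addition systems. *Theor. Comput. Sci.* 6, 1978.
15. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
16. A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. *J. ACM* 32, 1985.
17. K. Thangasuthan, M. Najib, I. Carlucho. Minimal rational synthesis (extended version). arXiv:2612.20987, 2026.
18. M. Ummels. The complexity of Nash equilibria in infinite multiplayer games. FoSSaCS 2008.
19. M. Ummels, D. Wojtczak. The complexity of Nash equilibria in limit-average games. CONCUR 2011. Numbering as in arXiv:1109.6220.
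20. M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Inf. Comput.* 115, 1994.
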